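# Worst-case overshoot of on-line Q-learning for linear discrete-time zero-sum games and H-infinity control

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line Q-learning for linear quadratic zero-sum games applies each intermediate pair of gains to the plant for $N$ samples, and these gains need not be stabilizing. This paper determines how much the state can be amplified before learning ends. We assume a state weight $R>0$, a zero initial critic, exact least-squares fits, and an attenuation level above the optimum by a relative margin $\eta$. The squared overshoot is shown to be at most $\eta^{-1}(\det P/\det R)^{N+1}$, where $P$ is the game value. The exponent cannot be lowered below $N$. Now let the plant have $n\ge8$ states, and let $N\ge6$ and $P\le\kappa R$ with $\kappa\ge10^8n^2$. Over games with $\eta\ge\kappa^{-4}$, the worst-case logarithm of the overshoot is of exact order $Nn\log\kappa$. Without the disturbance player it lies between constant multiples of $N\sqrt n\log\kappa$ and $N\sqrt n\log^{3/2}\kappa$. Both lower bounds are reached on open-loop stable plants whose optimal closed loop is deadbeat.

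*Keywords:* Adaptive critics; Q-learning; Zero-sum games; $H_\infty$ control; Riccati difference equation; Transient performance

## 1. Introduction

This paper deals with the behavior of the plant during the Q-learning design of Al-Tamimi, Lewis, and Abu-Khalaf (2007). That design solves the game algebraic Riccati equation (GARE) of the $H_\infty$ problem forward in time and needs no initial stabilizing gain. The critic is refitted after every batch of $N$ samples, and the new control and disturbance gains drive the plant during the next batch. The critic is known to converge. We ask what happens to the state in the meantime.

The intermediate gains are those of finite-horizon games. A finite-horizon design uses each of them once, in order of decreasing horizon. The learner uses them in the opposite order, $N$ times each, so the usual dissipation argument does not apply.

Several related results are available. Bitmead, Gevers, Petersen, and Kaye (1985) showed that stability of a frozen Riccati gain follows from a nonincreasing Riccati sequence, and gave counterexamples to more optimistic conjectures. Heydari (2018) treated evolving value-iteration policies started from a stabilizing policy. Prach, Tekinalp, and Bernstein (2015) studied asymptotic stability under a forward-propagated Riccati equation. Convergence rates of the iterates are discussed by Lee (2021) and by Shi, Tsiamis, and De Schutter (2023). The closest work is relaxed dynamic programming (Lincoln & Rantzer, 2006; Grüne & Rantzer, 2008), which bounds the horizon needed for stability. For the regulator it implies a log-overshoot of order at most $N\kappa$ when $P\le\kappa R$; see Lemma 2. That argument uses concavity of the Riccati map, which fails for games. Chen and Hazan (2021) proved a cost exponential in the dimension for every learner on certain unstable plants. The plants constructed here are stable, so their divergence is caused by the learner.

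We know of no earlier bound on this overshoot for games, and of no earlier determination of its dependence on the dimension for the regulator. Theorem 1 bounds it for all solvable games by a power of $\det P/\det R$. Theorem 2 shows that for the regulator the dimension enters only through $\sqrt n$. Theorem 3 gives explicit plants that match both results, the second up to a factor $\sqrt{\log\kappa}$. With batches of order $n^2$ and $\kappa$ a sufficiently large power of $n$, the worst log-overshoot is of order $n^3$ for games and $n^{5/2}$ for regulators, up to logarithmic factors.

The use of a log-determinant as a potential is borrowed from least-squares theory (Lai & Wei, 1982). The worst-case plants exploit a linear version of the horizon effect in game playing: the controller pushes a penalty just beyond its horizon and enlarges it in doing so.

## 2. Setup for on-line Q-learning in linear quadratic zero-sum games

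Write $X[x]=x^{\mathrm T}Xx$ for a symmetric matrix $X$. Consider

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_k\in\mathbb R^n,\tag{1}$$

with $\ell(x,u)=R[x]+|u|^2$, $R>0$, and stage cost $r=\ell-\gamma^2|w|^2$.

A level $\gamma_0>0$ is *achievable* if there are $\bar L$ and $\bar P\ge0$ such that, for all $x$ and $w$,

$$\ell(x,\bar Lx)-\gamma_0^2|w|^2+\bar P[(A+B\bar L)x+Ew]\le\bar P[x].\tag{2}$$

The infimum $\gamma^*$ of such levels is the optimal state-feedback attenuation (Başar & Bernhard, 1995). We assume $\gamma>\gamma^*$ and define the margin

$$\eta=1-(\gamma^*/\gamma)^2 .$$

Suppose that the critic starts at zero and that every least-squares problem is solved exactly. By Lemmas 1–3 of Al-Tamimi et al. (2007), the learned values then obey

$$P_0=0,\qquad P_{i+1}[x]=\min_u\max_w\{r(x,u,w)+P_i[Ax+Bu+Ew]\},\tag{3}$$

whatever the probing signal is.

Take an achievable $\gamma_0<\gamma$. Inequality (2) gives $E^{\mathrm T}\bar PE\le\gamma_0^2I$. By induction, $R=P_1\le P_2\le\cdots\le\bar P$ and $\gamma^2I-E^{\mathrm T}P_iE>0$. The limit $P$ solves the GARE and is the game value. Throughout, $\kappa\ge2$ is a number with $P\le\kappa R$.

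Let $L_i$ and $K_i$ be the saddle-point gains in (3); the cited paper gives them the index $i+1$. Put $M_i=A+BL_i+EK_i$. Completing squares,

$$r(x,u,w)+P_i[Ax+Bu+Ew]=P_{i+1}[x]+U_i[(u-L_ix,\;w-K_ix)],\tag{4}$$

where $U_i$ is the $(u,w)$ block of the Q-function matrix. With $W=BB^{\mathrm T}-\gamma^{-2}EE^{\mathrm T}$, one also has for $i\ge1$

$$P_{i+1}=R+A^{\mathrm T}(P_i^{-1}+W)^{-1}A,\qquad M_i=P_i^{-1}(P_i^{-1}+W)^{-1}A.\tag{5}$$

The initial batches have zero gains and only record the open-loop response. We start the clock when $(L_1,K_1)$ is first applied. With $i(k)=1+\lfloor k/N\rfloor$ and probing noises $n_1,n_2$, the learning loop is

$$x_{k+1}=M_{i(k)}x_k+Bn_{1k}+En_{2k}.\tag{6}$$

Its response to both the initial state and the noise is governed by $\Phi(k,j)=M_{i(k-1)}\cdots M_{i(j)}$. The *overshoot* $\mu$ is defined by

$$\mu^2=\sup_{0\le j\le k}\;\sup_{x\ne0}\frac{R[\Phi(k,j)x]}{R[x]}.$$

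If there are $q$ states and inputs in total, the least-squares fit requires $N\ge q(q+1)/2$. The upper bounds below hold for every $N\ge1$.

We will use the fact that

$$0<X\le X'\quad\Longrightarrow\quad X'\le\frac{\det X'}{\det X}\,X.\tag{7}$$

It holds because all eigenvalues of $X^{-1}X'$ are at least one.

## 3. Upper bounds on the overshoot

### 3.1. Derivation of a dissipation inequality for the learning loop

The stage cost is indefinite, so the accumulated cost does not bound the state. We get around this by subtracting the response of a known good loop to the learner's own disturbance.

Fix $j$, and let $(x_k,u_k,w_k)_{k\ge j}$ be a noise-free trajectory of (6). Take $\gamma_0<\gamma$, $\bar L$ and $\bar P$ as in (2), and define

$$\xi_j=0,\qquad \xi_{k+1}=(A+B\bar L)\xi_k+Ew_k,\qquad x_k'=x_k-\xi_k,\qquad u_k'=u_k-\bar L\xi_k .$$

Then $(x',u',0)$ is a disturbance-free trajectory of (1). For $k>j$ put $D_k=P_{i(k)+1}-P_{i(k-1)}\ge0$, and let

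$$V_j=P_{i(j)+1}[x_j],\qquad V_k=V_{k-1}+D_k[x_k'].$$

**Lemma 1.** *For any nondecreasing schedule $i(\cdot)\ge1$ and any $k>j$,*

$$\sum_{t=j}^{k-1}\ell(x_t',u_t')+P_{i(k-1)}[x_k']+(\gamma^2-\gamma_0^2)\sum_{t=j}^{k-1}|w_t|^2\le V_{k-1},\tag{8}$$

$$R[x_k]\le(1-\gamma_0^2/\gamma^2)^{-1}V_{k-1}.\tag{9}$$

*If $E=0$, then $(x',u')=(x,u)$, $w=0$, and (8) is an equality.*

**Proof.** For an arbitrary trajectory $\zeta=(\tilde x,\tilde u,\tilde w)$ of (1), let

$$\mathcal J(\zeta)=\sum_{t=j}^{k-1}r(\tilde x_t,\tilde u_t,\tilde w_t)+P_{i(k-1)}[\tilde x_k]-\sum_{t=j+1}^{k-1}D_t[\tilde x_t]-P_{i(j)+1}[\tilde x_j].$$

Summing (4) shows that

$$\mathcal J(\zeta)=\sum_{t=j}^{k-1}U_{i(t)}[(\tilde u_t-L_{i(t)}\tilde x_t,\;\tilde w_t-K_{i(t)}\tilde x_t)].$$

The arguments on the right are linear in $\zeta$ and vanish on $(x,u,w)$. Therefore $\mathcal J(x',u',0)=\mathcal J(\xi,\bar L\xi,w)$.

Since $D_t\ge0$, $P_i\le\bar P$ and $\xi_j=0$, summing (2) gives

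$$\mathcal J(\xi,\bar L\xi,w)\le-(\gamma^2-\gamma_0^2)\sum_t|w_t|^2.$$

This is (8). If $E=0$, then $K_i=0$, so $w=0$, $\xi=0$ and $\mathcal J=0$.

Inequality (2) also gives $R[\xi_k]\le\bar P[\xi_k]\le\gamma_0^2\sum|w_t|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$R[x_k]\le\Big(1+\frac{\gamma_0^2}{\gamma^2-\gamma_0^2}\Big)\Big(R[x_k']+(\gamma^2-\gamma_0^2)\sum_t|w_t|^2\Big).$$

Now (9) follows from (8) and $R\le P_{i(k-1)}$. □

### 3.2. Overshoot of the zero-sum game Q-learning

**Theorem 1.** *Let $R>0$ and $\gamma>\gamma^*$. For every $N\ge1$,*

$$\mu^2\le\frac1\eta\Big(\frac{\det P}{\det R}\Big)^{N+1}\le\frac{\kappa^{n(N+1)}}{\eta}.\tag{10}$$

*Moreover, the spectral radii of the intermediate loops satisfy*

$$\prod_{i\ge1}\max\{1,\rho(M_i)\}^2\le\frac{\det P}{\det R}.\tag{11}$$

**Proof.** Let $\delta_i=\det P_{i+1}/\det P_i\ge1$, so that $\prod_{i\ge1}\delta_i=\det P/\det R$. By (8), $P_{i(k-1)}[x_k']\le V_{k-1}$. Hence (7) gives

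$$V_j\le\delta_1\cdots\delta_{i(j)}\,R[x_j],\qquad V_k\le V_{k-1}\prod_{i=i(k-1)}^{i(k)}\delta_i .$$

When these inequalities are multiplied, each $\delta_i$ occurs at most $N+1$ times. Apply (9) and let $\gamma_0\downarrow\gamma^*$ to obtain (10).

For the constant schedule $i(k)\equiv i$, the same argument bounds $\|M_i^k\|^2$ by a constant times $\delta_i^k$. Thus $\rho(M_i)^2\le\delta_i$, which gives (11). □

Note that (11) involves neither the batch length nor the margin. All the intermediate gains share one finite budget of instability.

### 3.3. Overshoot without the disturbance player

In this subsection $E=0$, so $\eta=1$. Three lemmas are needed. The first is the estimate of Lincoln and Rantzer (2006), included for completeness.

**Lemma 2.** *Let $\theta=1-1/\kappa$. Then $P[M_ix]\le\theta(1-\theta^i)^{-1}P[x]$ for $i\ge1$. Consequently $P[M_ix]\le P[x]$ for $i\ge\kappa\log\kappa$, and $\mu^2\le\kappa\exp(\pi^2N\kappa/6)$.*

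**Proof.** If $P_i\ge cP$ with $0\le c\le1$, then (3) gives $P_{i+1}\ge(1-c)R+cP\ge(1-\theta(1-c))P$. Thus $P_i\ge(1-\theta^i)P$, and

$$(1-\theta^i)P[M_ix]\le P_i[M_ix]\le(P_{i+1}-R)[x]\le\theta P[x].$$

For the last two claims, use $\theta^i\le e^{-i/\kappa}$, $R\le P\le\kappa R$, and $-\int_0^\infty\log(1-e^{-s/\kappa})\,ds=\pi^2\kappa/6$. □

The improvement comes from the observation that a rapidly growing state was produced by recent inputs. We therefore take determinants in the space of recent inputs. Define

$$\beta_i=\log\frac{\det(I+B^{\mathrm T}PB)}{\det(I+B^{\mathrm T}P_iB)},\qquad c_i=\log\frac{\det(nP+P_{i+1})}{\det(nP+P_i)}.$$

Both are nonnegative, $\beta_i$ is nonincreasing, and $\sum_{i\ge1}c_i\le n\log(1+1/n)\le1$.

For $J\ge1$, let $\Psi_i^J$ be the positive definite quadratic form

$$nP[y_0]+\sum_{t=0}^{J-1}\ell(y_t,v_t)+P_i[y_J],\qquad y_{t+1}=Ay_t+Bv_t,$$

in the variables $(y_0,v_0,\dots,v_{J-1})$.

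**Lemma 3.** *One has*

$$\log\frac{\det\Psi_{i+1}^J}{\det\Psi_i^J}=\beta_i-\beta_{i+J}+c_{i+J},\qquad \sum_{i\ge1}\beta_i\le n\log\kappa.\tag{12}$$

**Proof.** Complete squares in $v_{J-1},\dots,v_0$ by (4). This change of variables is unit triangular, so

$$\det\Psi_i^J=\det(nP+P_{i+J})\prod_{t=0}^{J-1}\det(I+B^{\mathrm T}P_{i+t}B).$$

This gives the identity.

Next set $y_0=0$. Write $\sum_t\ell(y_t,v_t)=\mathcal A[v]$ and $y_J=\mathcal Cv$, where $\mathcal A\ge I$, and put $\Sigma=\mathcal C\mathcal A^{-1}\mathcal C^{\mathrm T}\ge0$. Then $\det(\mathcal A+\mathcal C^{\mathrm T}X\mathcal C)=\det\mathcal A\,\det(I+\Sigma X)$. Completing squares for the terminal weights $X=P$ and $X=P_1=R$ gives

$$\sum_{i=1}^J\beta_i=\log\frac{\det(I+\Sigma P)}{\det(I+\Sigma R)}=\log\frac{\det P}{\det R}+\log\frac{\det(P^{-1}+\Sigma)}{\det(R^{-1}+\Sigma)}\le n\log\kappa.\qquad\square$$

**Lemma 4.** *Let $x_j\ne0$, $\Lambda=\log(n\kappa^2)$ and $T\ge1$. The sum of $\log(V_k/V_{k-1})$ over the steps $k>j$ with $T\le i(k-1)<2T$ is at most*

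$$N\big(6\sqrt{T\Lambda\beta_T}+\Lambda+4\big).\tag{13}$$

**Proof.** Equality in (8) gives $V_k=\sum_{t=j}^{k-1}\ell(x_t,u_t)+P_{i(k)+1}[x_k]$. It follows that $V_{k-1}\le V_k\le\kappa V_{k-1}$ and $P[x_k]\le\kappa V_k$.

Fix an integer $J\ge1$ and put $J_k=\min\{J,k-j\}$. Evaluate the forms $\Psi^{J_k}_{i(k-1)}\le\Psi^{J_k}_{i(k)+1}$ on the $J_k$ steps of the trajectory that end at $x_k$. Their difference is $D_k[x_k]$, and the smaller one is at most $V_{k-1}+n\kappa V_{k-J_k}$. By (7) and (12),

$$V_k-V_{k-1}\le(e^{s_k}-1)(V_{k-1}+n\kappa V_{k-J_k}),\qquad s_k=\sum_{i=i(k-1)}^{i(k)}(\beta_i-\beta_{i+J_k}+c_{i+J_k}).\tag{14}$$

Consider the pairs $(k,i)$ that occur in these sums. Each $i\ge T$ occurs at most $N+1$ times. If $(k,i)$ and $(k',i')$ are two pairs with $i<i'$, then $k\le k'$, so $i+J_k<i'+J_{k'}$. Thus each $c$-term also occurs at most $N+1$ times. Since $\beta_{i+J_k}\ge\beta_{i+J}$, telescoping gives

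$$\sum_ks_k\le(N+1)(J\beta_T+1).$$

Call a step $k$ *fast* if $V_k>n\kappa^2V_{k-J_k}$, and *slow* otherwise. At a fast step, $n\kappa V_{k-J_k}<V_k/\kappa\le V_{k-1}$. Then (14) gives $V_k/V_{k-1}\le2e^{s_k}-1\le e^{2s_k}$. The fast steps therefore contribute at most $4N(J\beta_T+1)$.

For the slow steps, cut the window into at most $NT/J+1$ runs of at most $J$ consecutive steps. If $k$ is the last slow step of a run, all slow steps of that run lie in $(k-J_k,k]$. Together they contribute at most $\log(V_k/V_{k-J_k})\le\Lambda$. The whole sum is thus at most

$$N(T\Lambda/J+\Lambda+4J\beta_T+4).$$

If $0<4\beta_T\le T\Lambda$, the choice $J=\lceil\sqrt{T\Lambda/(4\beta_T)}\,\rceil$ gives (13). If $\beta_T=0$, let $J\to\infty$. If $4\beta_T>T\Lambda$, use $V_k\le\kappa V_{k-1}$ instead: the sum is at most $NT\Lambda/2\le N\sqrt{T\Lambda\beta_T}$. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $E=0$, $(A,B)$ is stabilizable, $R>0$ and $P\le\kappa R$ with $\kappa\ge2$, then for every $N\ge1$*

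$$\log\mu\le CN\min\{\kappa,\ \sqrt n\,\log^{3/2}\kappa\}.$$

**Proof.** Lemma 2 gives the first bound, which implies the second when $n>\kappa^2$. Theorem 1 gives the second when $n\le\log\kappa$. Assume then that $\log\kappa<n\le\kappa^2$, so that $\Lambda\le4\log\kappa$.

Let $\nu=\lceil2\log_2\kappa\rceil$. By Lemma 2, batches with index at least $2^\nu$ do not increase $P[x_k]$. Apply Lemma 4 with $T=1,2,4,\dots,2^{\nu-1}$. Since $\beta_i$ is nonincreasing, these values of $T$ satisfy

$$\sum_TT\beta_T\le2\sum_{i\ge1}\beta_i\le2n\log\kappa.$$

Use $V_j\le\kappa R[x_j]$, $R[x_k]\le P[x_k]\le\kappa V_k$, and the Cauchy–Schwarz inequality to obtain

$$\log\mu^2\le2\log\kappa+N\Big(6\sqrt{2\nu\Lambda n\log\kappa}+\nu(\Lambda+4)\Big).$$

Both $\nu$ and $\Lambda$ are $O(\log\kappa)$, and $\log^2\kappa\le\sqrt n\log^{3/2}\kappa$. □

## 4. Stable plants with worst-case overshoot

In this section $\gamma=1$. We first describe a family of games for which (3) can be solved in closed form, and then choose its free parameter.

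### 4.1. Closed-form solution of the Riccati iteration

Arrange the standard basis of $\mathbb R^n$ in disjoint chains. Number the vectors of each chain $1,2,\dots$ from the bottom, and call this number the *level*. Let $S$ move each basis vector one level down its chain and annihilate level one. Let $\Pi_i$ be the projection onto the levels above $i$. Then $S^{\mathrm T}S=\Pi_1$ and $\Pi_iS=S\Pi_{i+1}$.

Take any $Y$ with $0<Y<I$ that commutes with $\Pi_1$, and define

$$R=(Y+\Pi_1)^{-1},\qquad A=SR=S(I+Y)^{-1},\qquad W=I-Y-SRS^{\mathrm T}.\tag{15}$$

Clearly $\|A\|<1$ and $Y+W=I-S(I+Y)^{-1}S^{\mathrm T}>0$. Split $Y^{-1/2}WY^{-1/2}=W_+-W_-$ into its positive and negative parts, so that $W_-<I$. Put

$$B=Y^{1/2}W_+^{1/2},\qquad E=Y^{1/2}W_-^{1/2}.\tag{16}$$

Then $W=BB^{\mathrm T}-EE^{\mathrm T}$, and $E=0$ if $W\ge0$.

**Lemma 5.** *For the game (15)–(16) and all $i\ge1$,*

$$P_i=(Y+\Pi_i/i)^{-1},\qquad M_i=P_i^{-1}(I+\Pi_i/i)^{-1}SP_{i+1}.\tag{17}$$

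*In particular, the iteration terminates at $P=Y^{-1}$, and the final closed loop $YSY^{-1}$ is nilpotent.*

**Proof.** The formula for $P_1=R$ holds by definition. Assume the formula for $P_i$. Then $E^{\mathrm T}P_iE\le W_-<I$, so (5) applies. With $X=I+\Pi_i/i$ one has $P_i^{-1}+W=X-SRS^{\mathrm T}>0$. The matrix inversion lemma gives

$$P_{i+1}^{-1}=R^{-1}-S^{\mathrm T}X^{-1}S=Y+\Pi_{i+1}/(i+1).$$

Finally, $(X-SRS^{\mathrm T})X^{-1}S=SRP_{i+1}^{-1}$. Substituting this in (5) gives the formula for $M_i$. □

### 4.2. Choice of the chains and of the value matrix

Fix an integer $d\ge1$ and a number $\kappa\ge10^6d$. Put

$$\lambda^2=\frac{\kappa}{2200\,d},\qquad \varepsilon=\frac1{120(d+1)\lambda^2},$$

so that $\lambda\ge20$.

We need $2d$ distinct basis vectors $f_p,g_p$, $1\le p\le d$, such that $f_p$ has level $p+1$, $Sg_p=f_p$, and $g_1$ is the top of its chain. Two layouts are used.

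**(a) Shared chains.** The vector $g_1$ tops a chain of length 3. The pairs with $p\ge2$ and $p\equiv d\pmod 2$ lie on one chain of length $d+2$. The other pairs lie on one chain of length $d+1$. This uses $2d+6$ states.

**(b) Separate chains.** Each $g_p$ tops its own chain, of length $p+2$. This uses $d(d+5)/2$ states.

Any further states form chains of length one. Set $g_{d+1}=0$. Define $\Gamma f_p=g_p+g_{p+1}$, and let $\Gamma$ annihilate all other basis vectors. Then $\Gamma$ raises levels, $\Gamma^2=0$ and $\|\Gamma\|\le2$. Let

$$Y=(I-\lambda\Gamma)\,\mathrm{diag}(y)\,(I-\lambda\Gamma)^{\mathrm T}.\tag{18}$$

The weights are $y_{f_p}=\varepsilon$ and $y_e=\lambda^2\varepsilon$ for all other basis vectors $e$, with one exception. In layout (b), the vector $S^af_p$, $1\le a\le p$, has weight $(9/\varepsilon+a)^{-1}$.

The matrix $Y$ is diagonal outside the span of the $f_p$ and $g_p$, so it commutes with $\Pi_1$. For $x=x_f+x_g$ in that span,

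$$Y^{-1}[x]=\frac{|x_f|^2}{\varepsilon}+\frac{|x_g+\lambda\Gamma x_f|^2}{\lambda^2\varepsilon}\le\frac{9|x_f|^2}{\varepsilon}+\frac{2|x_g|^2}{\lambda^2\varepsilon}.\tag{19}$$

Equations (18) and (19) give

$$\|Y\|\le(1+5\lambda^2)\varepsilon\le\frac1{20(d+1)},\qquad 1+\|Y^{-1}\|\le1+d+\frac9\varepsilon\le\kappa.\tag{20}$$

**Lemma 6.** *In both layouts $P\le\kappa R$, $\gamma^*<1$ and $\eta\ge\kappa^{-4}$. In layout (b), $E=0$.*

**Proof.** By (20), $R^{-1}\le Y+I\le\kappa Y$, so $P\le\kappa R$.

Also $(I+Y)^{-1}\le(1-1/\kappa)I$, so $Y+W\ge I/\kappa\ge Y/\kappa$. It follows that $W_-\le(1-1/\kappa)I$ and $Y-EE^{\mathrm T}\ge\kappa^{-2}I$.

Let $\tau=\kappa^{-3}$ and $\gamma_0^{-2}=1+\tau$. Let $\Xi$ be diagonal with entry $2j\tau$ on level $j$, and put $\bar Y=Y-\Xi$. No level exceeds $3d$, and $EE^{\mathrm T}\le I$. Hence

$$\bar Y-\gamma_0^{-2}EE^{\mathrm T}\ge(\kappa^{-2}-7d\tau)I>0.$$

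As in Lemma 5, the map (5) at level $\gamma_0$ sends $\bar Y^{-1}$ to the inverse of

$$Y+\Pi_1-S^{\mathrm T}(I-\Xi-\tau EE^{\mathrm T})^{-1}S\ \ge\ Y+\Pi_1-S^{\mathrm T}\big((1-\tau)I-\Xi\big)^{-1}S\ \ge\ \bar Y.$$

On level $j\ge2$ the last inequality reads $1-(1-(2j-1)\tau)^{-1}\ge-2j\tau$. This holds because $2j(2j-1)\tau\le1$. Thus (2) holds with $\bar P=\bar Y^{-1}$ and the corresponding minimizing gain. Therefore $\eta\ge\tau/(1+\tau)\ge\kappa^{-4}$.

Now consider layout (b). By Schur complements, $W\ge0$ is equivalent to $R^{-1}\ge S^{\mathrm T}(I-Y)^{-1}S$, that is, to

$$Y\ge S^{\mathrm T}Y(I-Y)^{-1}S.\tag{21}$$

The range of $S$ is orthogonal to every $g_p$. Moreover $Y(I-Y)^{-1}\le2Y$, and the compression of $Y$ to the span of the $f_p$ is $\varepsilon I$. The right side of (21) is therefore bounded above by the diagonal matrix with the following entries:

- $2\varepsilon$ at $g_p$;
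- $\varepsilon/9$ at $f_p$;
- $y_e$ at every other basis vector $e$.

For the last two entries, use $y/(1-y)=(1/y-1)^{-1}$ and the choice of weights. By (19), $Y$ dominates this diagonal matrix. □

### 4.3. The on-line run

**Lemma 7.** *Let $N\ge3$ and $x_0=Wg_1$. In both layouts, $0<R[x_0]\le1$ and*

$$R[\Phi(dN-1,0)x_0]\ge(0.8\lambda)^{2(dN-3)}.$$

**Proof.** Since $S^{\mathrm T}g_1=0$, one has $x_0=(I-Y)g_1$. This is a nonzero vector in the range of $\Pi_1$, where $R=(I+Y)^{-1}$. The first claim follows.

*Step 1: a reduced recursion.* Put $\Theta_t=\Pi_t+\lambda\Pi_t\Gamma(I-\Pi_t)$. Since $\Gamma$ raises levels and $\Gamma(I-\Pi_t)\Gamma=0$, one has $\Theta_t(I-\lambda\Gamma)=(I-\lambda\Gamma)\Pi_t$. Thus

$$Z_t:=\Theta_tY=(I-\lambda\Gamma)\,\Pi_t\,\mathrm{diag}(y)\,(I-\lambda\Gamma)^{\mathrm T}$$

satisfies $0\le Z_t\le Y$ and $Z_t=\Pi_tZ_t\Pi_t$. By (17), $\Theta_tP_t^{-1}=(Z_t+I/t)\Pi_t$.

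For the noise-free trajectory $x_k$, we may therefore define

$$h_k=\tfrac1t\Pi_tP_tx_k=(I+tZ_t)^{-1}\Theta_tx_k,\qquad t=i(k)+1.$$

Now let $i=i(k)$ and $t=i(k+1)+1\in\{i+1,i+2\}$. By (17), $x_{k+1}=(Y+\Pi_i/i)\sigma$, where $\sigma=(I+\Pi_i/i)^{-1}SP_{i+1}x_k$ satisfies $\Pi_i\sigma=iSh_k$. Hence $\Theta_tx_{k+1}=(iZ_t+\Theta_t)Sh_k$, and

$$h_{k+1}=(I+tZ_t)^{-1}\big[(I+iZ_t)\Pi_tSh_k+\lambda v\big],\qquad v=\Pi_t\Gamma(I-\Pi_t)Sh_k.$$

For $k+1\le dN-1$ we have $t\le d+1$, so $\|tZ_t\|\le1/20$ by (20). Also $\|(I+tZ_t)^{-1}(I+iZ_t)\|\le1$. Therefore

$$|h_{k+1}-\lambda v|\le|h_k|+\lambda|v|/20.\tag{22}$$

Put $a_k=g_{i(k)}^{\mathrm T}h_k$ and $b_k=g_{i(k)+1}^{\mathrm T}h_k$. The vector $Sh_k$ is supported on levels above $i$. Its coordinates along $f_i$ and, if $i<d$, along $f_{i+1}$ are $a_k$ and $b_k$. Consequently

$$v=\begin{cases}a_k(g_i+g_{i+1}),&t=i+1,\\ (a_k+b_k)g_{i+1}+b_kg_{i+2},&t=i+2.\end{cases}\tag{23}$$

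*Step 2: an invariant cone.* We claim that for $k\le dN-1$ one has $a_k>0$ and $|h_k|\le2a_k$, and that $b_k\ge0$ unless $k$ is the first sample of its batch.

At the start, $h_0=(I+2Z_2)^{-1}(I-Z_2)g_1$ is within $3/40$ of $g_1$. So the claim holds at $k=0$, with $a_0\ge0.8$.

Suppose that it holds at $k$, and let $\alpha$ be the coefficient of $g_{i(k+1)}$ in $v$. The second case of (23) occurs only at the last sample of a batch, where $b_k\ge0$. In both cases, then, $\alpha\ge a_k$ and $|v|\le\sqrt2\,\alpha$. Since $\lambda\ge20$, the right side of (22) is at most $0.18\lambda\alpha$. Hence

$$a_{k+1}\ge0.82\lambda\alpha\ge0.8\lambda a_k,\qquad |h_{k+1}|\le1.6\lambda\alpha\le2a_{k+1}.$$

In the first case of (23), $b_{k+1}>0$ if $i<d$, and $b_{k+1}=0$ if $i=d$. This proves the claim.

*Step 3: return to the state.* One has $a_k\le|h_k|\le(1+2\lambda)|x_k|$ and $R\ge I/2$. At $k=dN-1$ this gives

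$$R[x_k]^{1/2}\ge\frac{a_k}{3\lambda}\ge\frac{0.8\,(0.8\lambda)^{dN-1}}{3\lambda}\ge(0.8\lambda)^{dN-3}.\qquad\square$$

**Theorem 3.** *Let $d\ge1$ and $\kappa\ge10^6d$. Suppose that (a) $n\ge2d+6$, or that (b) $n\ge d(d+5)/2$. Then there is a game with $n$ states, $n$ controls, at most $n$ disturbances and $\gamma=1$ such that:*

1. *$\|A\|<1$, $P\le\kappa R$, $\eta\ge\kappa^{-4}$, and the optimal closed loop is nilpotent;*
2. *$E=0$ in case (b);*
3. *for every $N\ge3$,*

$$\mu^2\ge\Big(\frac{\kappa}{4000\,d}\Big)^{dN-3}.\tag{24}$$

*Suppose also that the probing vectors $(n_{1k},n_{2k})$ are independent of one another and of the initial state, with zero mean and covariance at least $\sigma^2I$. Then the expected value of $R[x_{dN-1}]$ in (6) is at least $\sigma^2/2$ times the right side of (24).*

**Proof.** Items 1–3 follow from Lemmas 5–7 and $(0.8\lambda)^2\ge\kappa/(4000d)$.

The state $Wg_1$ is produced by the single probing impulse $n_1=B^{\mathrm T}g_1$, $n_2=-E^{\mathrm T}g_1$ at the last open-loop sample. The energy of this impulse is

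$$(W+2EE^{\mathrm T})[g_1]\le(I+Y)[g_1]\le2.$$

The gains do not depend on the noise. Hence this one noise sample contributes at least $(\sigma^2/2)\,R[\Phi(dN-1,0)Wg_1]$ to the expectation, and by independence the other contributions are nonnegative. □

In layout (a), $\det P/\det R=\det(Y+\Pi_1)/\det Y\le(240(d+1))^n\lambda^{2d}$. Compare this with Lemma 7, letting first $\lambda$ and then $d$ grow. The factor $\eta^{-1}$ is at most a constant times $\lambda^8$ for fixed $d$. It follows that the exponent $N+1$ in (10) cannot be replaced by any number smaller than $N$, even for stable plants.

**Corollary 1.** *Let $n\ge8$, $N\ge6$ and $\kappa\ge10^8n^2$. Let $\mu_{\rm game}$ be the supremum of $\mu$ over games with $n$ states, $P\le\kappa R$ and $\eta\ge\kappa^{-4}$. Let $\mu_{\rm LQR}$ be the supremum over those with $E=0$. There are absolute constants $c,C>0$ such that*

$$cNn\log\kappa\le\log\mu_{\rm game}\le Nn\log\kappa,$$

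$$cN\sqrt n\,\log\kappa\le\log\mu_{\rm LQR}\le CN\sqrt n\,\log^{3/2}\kappa.$$

*The lower bounds remain valid when only open-loop stable plants are allowed.*

**Proof.** The upper bounds follow from Theorems 1 and 2. For the lower bounds, take the largest $d$ allowed in each case of Theorem 3. It is of order $n$ in case (a) and of order $\sqrt n$ in case (b). Then use $dN-3\ge dN/2$ and $\kappa/(4000d)\ge\sqrt\kappa$ in (24). □

## 5. Conclusion

We have bounded the state of the plant during on-line Q-learning for linear quadratic zero-sum games. The total instability of the intermediate gains is limited by $\det P/\det R$, and a stable plant can suffer essentially this amount once for every sample in a batch. In the range of Corollary 1, the worst log-overshoot is linear in the dimension for games. For the regulator it grows like the square root of the dimension, up to logarithmic factors.

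The two layouts of Section 4 show where the difference comes from. In the regulator example, the $p$th unstable batch has its own delay line of length about $p$. With a disturbance player, two long lines serve all batches after the first.

These results concern the schedule in which each new gain is applied to the plant. Off-policy schemes that reuse a fixed data set (Kiumarsi, Lewis, & Jiang, 2017) do not apply the intermediate gains, and Theorem 3 gives a quantitative reason to prefer them. Two questions are left open: the remaining factor $\sqrt{\log\kappa}$ for the regulator, and whether the square-root law extends to games whose margin $\eta$ is bounded away from zero.
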